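\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Q}{\bar\Phi}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\TDP}{\mathrm{TDP}}

\title{A correction and a short proof of the oracle property\\ in ensemble sparse model discovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ensemble sparse model discovery keeps the terms that survive thresholding in many resampled least-squares fits. The main theorem of Gao, Fasel, Brunton and Kutz states that this procedure finds the correct model with exponentially small error. We show that the theorem is false as printed, so it cannot be proved at its literal strength. We then give short proofs of three valid forms, each with the printed constants. Under the replicate distribution that the original argument assumes, all four parts follow from a counting inequality and one binomial tail bound. For actual resampling, the bounds hold conditionally on all but a vanishing fraction of data sets, and the oracle property follows from Markov's inequality. With a larger threshold, the bounds hold unconditionally for subsampling, under a signal condition that is necessary up to a constant factor.
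\end{abstract}

\section{Introduction}

Sparse regression is a standard route from measured trajectories to governing equations. The sparse identification of nonlinear dynamics (SINDy)~\cite{sindy} fits a library of candidate terms by least squares and discards the small coefficients. Its ensemble version, E-SINDy~\cite{esindy}, applies bagging~\cite{breiman} to this step and keeps the terms that are included often. Gao, Fasel, Brunton and Kutz~\cite{gao} proposed a theory for this procedure. Their main result, Theorem~4.1, gives exponential bounds on the false discovery probability (FDP) and the true discovery probability (TDP), and deduces the oracle property.

Guarantees for thresholding and for resampling were available separately before that work. Giurcanu~\cite{giurcanu} proved the oracle property of thresholded least squares. Bach~\cite{bach} proved that a bootstrapped LASSO selects the correct model. Stability selection~\cite{mb,ss} controls false selections for general base procedures. For the exponential bounds of~\cite{gao}, we know of no other proof and no earlier correction.

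The difficulty is that bootstrap replicates share their noise. They are independent given the data, but a null term has a small inclusion probability only on average over the data. The argument in~\cite{gao} uses both facts under a single probability measure, and the resulting FDP bound is false. \emph{We therefore do not prove the printed statement.} We prove its four conclusions with the missing hypothesis made explicit, and we determine what remains true without that hypothesis.

We make three contributions.
\begin{enumerate}
\item We give a half-page proof of all four parts under the replicate distribution used in~\cite{gao} (Thm.~\ref{thm:main}). The FDP bound reduces to $k!\ge 2^{k-1}$, and the two TDP regimes become one inequality. The two-sided sub-Gaussian assumption of~\cite{gao} and the lower-tail theorem quoted there from~\cite{zz} are not needed.
\item We prove the oracle property for actual resampling, together with conditional and unconditional forms of the printed bounds (Thm.~\ref{thm:resampling}).
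\item We give an explicit counterexample, and show that no selection rule satisfies the printed FDP and TDP claims together (Prop.~\ref{prop:counter} and Thm.~\ref{thm:lower}).
\end{enumerate}

Sec.~\ref{sec:background} reviews earlier work. Sec.~\ref{sec:single} treats one replicate, Sec.~\ref{sec:bagging} treats the ensemble, and Sec.~\ref{sec:limits} gives the lower bounds. Complete proofs are in the Appendix and use no result from~\cite{gao}.

\section{Background}\label{sec:background}

\subsection{Sparse identification of nonlinear dynamics}

SINDy~\cite{sindy} models each component of a system $\dot x=f(x)$ as a combination of a few functions from a library of size $p$. Evaluating the library at $n$ observed states gives a design matrix, and the time derivatives give a response. Finding the governing equation then means finding the support of a regression vector. As in~\cite{gao}, we study the support selected by one thresholding pass.

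\subsection{Variable selection and bootstrap resampling}

B\"uhlmann and Yu~\cite{by} showed that bagging smooths a hard threshold into a quantity that still depends on the original sample. This dependence is also visible in Bach's error bound~\cite[Prop.~3]{bach}, which has a term of order $n^{-1/2}\log n$ for any number of replicates. Sun and Melikechi~\cite{sm} recently separated the conditional inclusion probability from its average over data sets. For $B$ subsamples of size $m$, they obtain concentration with effective sample size $(m/n+1/B)^{-1}$, and show that this order is sharp in the worst case. They also use the Neyman--Pearson lemma~\cite{np} to limit arbitrary selectors. Their work is the closest to our Sec.~\ref{sec:limits}.

Our tools are classical. We take the use of Markov's inequality on selection frequencies from Meinshausen and B\"uhlmann~\cite{mb} and Shah and Samworth~\cite[Sec.~3]{ss}; see also~\cite{gr} for dependent majority votes. The binomial lower-tail argument is Chernoff's~\cite{chernoff}, and the same bound is used in~\cite{gao}.

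\section{Thresholding least squares on one replicate}\label{sec:single}

Let $y=X\beta+\epsilon$, where $X\in\mathbb{R}^{n\times p}$ is fixed, has full column rank, and has columns with $\|X_j\|^2=n$. We keep the standing assumption $p<n$ of~\cite{gao}, which implies their growth condition (B.1). Write
\[
J=\{j:\beta_j\ne0\},\qquad K=\{j:\beta_j=0\},\qquad q=|J|,\qquad \beta_{\min}=\min_{j\in J}|\beta_j|,
\]
and let $\bar\beta$ be the least-squares estimate. Throughout we assume

\medskip
(A.1) $\epsilon\sim\N(0,\sigma^2I)$, with $\sigma$ known.
\medskip

\noindent The standard normal upper tail $\Q$ satisfies $2\Q(x)\le \min(1,1/x)\,e^{-x^2/2}$ for $x\ge0$, and $\log\Q(x)\sim-x^2/2$ as $x\to\infty$.

\subsection{The thresholding vote}

A replicate $(X^b,y^b)$ with least-squares estimate $\bar\beta^b$ \emph{votes} for $j$ if
\begin{equation}\label{eq:vote}
|\bar\beta^b_j|>t\,\hat s^b_j,\qquad t=\sqrt{2\log(1/\delta)},
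\end{equation}
where $0<\delta<1$ and $\hat s_j^b$ is a scale. If $M^b=X^{bT}X^b$ is singular, the replicate casts no votes.

By \emph{row resampling} we mean drawing rows of $(X,y)$ uniformly and independently of $\epsilon$. The \emph{bootstrap} draws $n$ rows with replacement, and \emph{subsampling} draws a fixed number without replacement. Let $W$ be the diagonal matrix of row multiplicities, so that $M^b=X^TWX$. Given $W$ with $M^b$ invertible, we have
\[
\bar\beta^b_j\sim\N\big(\beta_j,(s_j^b)^2\big),\qquad (s_j^b)^2=\sigma^2\big[(M^b)^{-1}X^TW^2X(M^b)^{-1}\big]_{jj}.
\]
If no multiplicity exceeds $\kappa$, then $W\preceq W^2\preceq\kappa W$, and so
\begin{equation}\label{eq:scales}
\frac{\sigma^2}{\|X_j^b\|^2}\le\sigma^2[(M^b)^{-1}]_{jj}\le(s_j^b)^2\le\frac{\kappa\sigma^2}{\lambda_{\min}(M^b)}.
\end{equation}
The estimator in~\cite{gao} is defined with the \emph{column scale} $\hat s_j^b=\sigma/\|X_j^b\|$, but is analyzed as if this were the \emph{exact scale} $\hat s_j^b=s_j^b$. We cover both choices.

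Let $\alpha$ be the largest probability that a replicate votes for a given $j\in K$. Let $\eta$ be the largest probability that it fails to vote for a given $j\in J$. Both probabilities are over the noise and the resampling.

\begin{lemma}\label{lem:vote}
Consider row resampling. Fix $s_*>0$, and let $\omega$ be the probability that $M^b$ is singular or $\max_js_j^b>s_*$.
\begin{enumerate}[(i)]
\item With the exact scale, $\alpha\le2\Q(t)$. With the column scale, $\alpha\le\omega+ns_*^2/(\sigma t)^2$.
\item With either scale, if $\beta_{\min}\ge(t+u)s_*$ and $u\ge0$, then $\eta\le\omega+\Q(u)$.
\end{enumerate}
\end{lemma}

\section{Bagging the thresholding least-squares estimator}\label{sec:bagging}

\subsection{Bagging inclusion probability}

Take $n$ replicates that are independent and identically distributed given $y$, and let $S_j$ count their votes for $j$. For $0<p_c<1$, the estimate of the non-active set and its two performance measures are
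\[
\hat K=\{j:S_j\le np_c\},\qquad \FDP=\Pr(K\not\subseteq\hat K),\qquad \TDP=\Pr(\hat K\subseteq K).
\]
A star denotes conditioning on $y$. Under $\Pr^*$, the count $S_j$ is binomial with parameters $n$ and $\pi_j$, where $\pi_j=\pi_j(y)$ is the conditional probability of a vote for $j$.

The bounds asserted in~\cite[Thm.~4.1]{gao} are
\begin{align}
\FDP&\le(p-q)\exp\Big(\frac13-\frac{np_c}{3}\Big),\label{eq:fdp}\\
\TDP&\ge1-q\exp\Big(-\frac{n(1-2p_c)^2}{6}\Big),\label{eq:tdp1}\\
\TDP&\ge1-q\exp\Big(-\frac{np_c^2}{3\pi}+\frac{2np_c}{3}-\frac{n\pi}{3}\Big)=1-q\exp\Big(-\frac{n(\pi-p_c)^2}{3\pi}\Big).\label{eq:tdp2}
\end{align}
Its fourth part is the oracle property $\Pr(\hat K=K)\to1$. The bound~\eqref{eq:tdp1} is asserted under the following condition, in which $\rho$ stands for the product $r_0\rho_1$ of~\cite{gao}.

\medskip
(B.2) The replicates satisfy the \emph{eigenvalue bound} $\lambda_{\min}(M^b)\ge n\rho$, and
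\[
\beta_{\min}-\max_{j\in J}|\bar\beta_j-\beta_j|\ge\sigma\sqrt{\frac{2\log n}{n\rho}}.
\]

Several conventions must be read from the proof in~\cite{gao}. It sets $\delta=1/n$. The quantity $\pi$ in~\eqref{eq:tdp2}, printed as $p$, is a lower bound on the inclusion probabilities of the active terms. The lower-tail steps require $p_c\le1/2$ in~\eqref{eq:tdp1} and $p_c\le\pi$ in~\eqref{eq:tdp2}. The oracle property is deduced from the bounds, so it inherits a signal condition. Finally, we read the rates written there as $1/\exp(n)$ to mean $e^{-cn}$ for some $c>0$.

\subsection{The analysis for Gaussian replicates}

The original proof treats the replicates as if they had the following distribution.

\medskip
(R.1) Given $y$ and $X^b$, we have $\bar\beta_j^b\sim\N\big(m_j,(\hat s_j^b)^2\big)$. Here $m_j=0$ for $j\in K$, and $m_j$ is $\beta_j$ or $\bar\beta_j$ for $j\in J$. The scale $\hat s_j^b$ is $\sigma/\|X_j^b\|$ or $\sigma[(M^b)^{-1}]_{jj}^{1/2}$.
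\medskip

\noindent We allow both centers because both occur in that proof. Condition (R.1) holds, with $m_j=\beta_j$ and the second scale, when each replicate is a new experiment with fresh noise. It does not hold for row resampling.

\begin{theorem}\label{thm:main}
Assume (R.1) and $\delta=1/n$. Parts (i)--(iii) hold under $\Pr^*$ for every $y$.
\begin{enumerate}[(i)]
\item The FDP satisfies~\eqref{eq:fdp}.
\item If (B.2) holds and $p_c\le1/2$, the TDP satisfies~\eqref{eq:tdp1}.
\item If $p_c\le\pi\le\min_{j\in J}\pi_j$, the TDP satisfies~\eqref{eq:tdp2}.
\item Fix $p_c$. Suppose that, with probability tending to one, (ii) applies with $p_c<1/2$, or (iii) applies with a fixed $\pi>p_c$. Then $\Pr(\hat K=K)\to1$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main} and depends on no other result of this paper. A null term receives at most one vote on average, so it receives $k$ or more votes with probability at most $1/k!$. Part (ii) is part (iii) at $\pi=1/2$. Since (iii) accepts every lower bound $\pi$, no tail assumption is needed to produce a particular one. For example, under the eigenvalue bound, (R.1) gives $\pi_j\ge\Q\big(t-|m_j|\sqrt{n\rho}/\sigma\big)$ directly.

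\subsection{The analysis for row resampling}

We now remove (R.1). For the asymptotic statement we use the following condition. It includes the regime discussed in the appendix of~\cite{gao}, where $\beta_{\min}$, $\sigma$ and $\rho$ are constants.

\medskip
(R.2) The numbers $\sigma,\rho,p_c$ are fixed, and $\beta_{\min}\ge(\log n)/\sqrt n$. With probability tending to one, all $n$ replicates satisfy the eigenvalue bound.

\begin{theorem}\label{thm:resampling}
For row resampling, the following hold.
\begin{enumerate}[(i)]
\item For every $\delta$ and either scale,
\[
\FDP\le\frac{(p-q)\alpha}{p_c},\qquad \TDP\ge1-\frac{q\eta}{1-p_c}.
\]
\item Outside a set of data $y$ of probability at most $4(p-q)\alpha/p_c+2q\eta$, the bound~\eqref{eq:fdp} holds under $\Pr^*$, and so does~\eqref{eq:tdp1} if $p_c\le1/2$. The bound~\eqref{eq:tdp2} holds under $\Pr^*$ whenever $p_c\le\pi\le\min_{j\in J}\pi_j$.
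\item Assume (R.2) and $\delta=1/n$. Then $\TDP\to1$ with either scale. If the exact scale is used, or if $p$ is bounded, then also $\Pr(\hat K=K)\to1$ and the exceptional probability in (ii) tends to zero.
\item Use the exact scale and $\delta=p_ce^{-np_c/3}$. Then~\eqref{eq:fdp} holds unconditionally. If in addition $p_c\le1/2$, $\omega=0$ and $\beta_{\min}\ge(t+\sqrt{2na})s_*$ for some $a\ge0$, then $\TDP\ge1-qe^{-na}$.
\end{enumerate}
\end{theorem}

Parts (ii) and (iii) show that, at $\delta=1/n$, the printed rates describe the error from drawing finitely many replicates of one typical data set. Part (iv) describes the total error. It yields~\eqref{eq:tdp1} with $a=(1-2p_c)^2/6$ and~\eqref{eq:tdp2} with $a=(\pi-p_c)^2/(3\pi)$.

If every subsample satisfies the eigenvalue bound, then~\eqref{eq:scales} gives $\omega=0$ for $s_*=\sigma/\sqrt{n\rho}$. For fixed $p_c$, the signal condition in (iv) becomes
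\begin{equation}\label{eq:signal}
\frac{\beta_{\min}}{\sigma}\ge\frac{\sqrt{2p_c/3}+\sqrt{2a}+o(1)}{\sqrt\rho}.
\end{equation}

\section{Limits of the exponential rate}\label{sec:limits}

\subsection{A counterexample}

The following example uses the estimator exactly as defined in~\cite{gao}. The design is centered and standardized, and every replicate satisfies the eigenvalue bound with $\rho=1$.

\begin{proposition}\label{prop:counter}
Let $n$ be even, $p=1$ and $\beta=0$. Let half the entries of $X$ equal $1$ and half equal $-1$. For the bootstrap with the column scale and $p_c<1/2$, we have $\FDP\ge\Q(t)$.
\end{proposition}

For $\delta=1/n$ this lower bound is $n^{-1+o(1)}$, which contradicts~\eqref{eq:fdp}. At $n=100$ and $p_c=0.45$ it exceeds $10^{-3}$, whereas~\eqref{eq:fdp} asserts $\FDP<10^{-6}$. Some displays in the appendix of~\cite{gao} double the threshold. The lower bound is then $n^{-4+o(1)}$, which is still not exponentially small.

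\subsection{A lower bound for every selection rule}

The obstruction does not depend on this design or on bagging. The next statement is the Neyman--Pearson bound~\cite{np} for a Gaussian shift.

\begin{theorem}\label{thm:lower}
Let $\hat K$ be any rule computed from $(X,y)$ and independent randomness. Let $\beta_j=0$ and $\beta'=\beta+\theta e_j$ with $\theta>0$. For every real $v$,
\[
\Pr\nolimits_{\beta'}(j\in\hat K)\le\Q(v)\quad\Longrightarrow\quad\Pr\nolimits_\beta(j\notin\hat K)\ge\Q\big(\theta\sqrt n/\sigma-v\big).
\]
\end{theorem}

\paragraph{The printed claims are incompatible.}
Fix $\sigma$, and take $\theta=(\log n)/\sqrt n$ and $v=0$. Any rule that selects $j$ under $\beta'$ with probability at least $1/2$ has, under $\beta$,
\begin{equation}\label{eq:floor}
\FDP\ge\Q\big((\log n)/\sigma\big)=\exp\big(-O(\log^2n)\big).
\end{equation}
If $\beta$ satisfies (R.2), so does $\beta'$. Hence, by Thm.~\ref{thm:resampling}(iii), row resampling at $\delta=1/n$ violates~\eqref{eq:fdp} for all large $n$ whenever (R.2) holds and $K\ne\emptyset$.

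Changing the rule does not help. Fix $\rho$, $p\ge2$ and $p_c<1/2$, and take $X^TX=nI$ and $\beta=0$. Under $\beta'$ the least-squares error is of order $n^{-1/2}$, so the signal inequality in (B.2) holds with probability tending to one. A rule that satisfies~\eqref{eq:tdp1}, even conditionally on that event, therefore satisfies~\eqref{eq:floor} and violates~\eqref{eq:fdp}.

\paragraph{A signal condition is necessary.}
If $\theta\sqrt n/\sigma$ stays bounded, the case $v=0$ shows that no rule has the oracle property at both $\beta$ and $\beta'$. For exponential rates, fix $p_c$ and $a>0$. Suppose that $\FDP\le e^{-np_c/3+o(n)}$ under $\beta$ and $1-\TDP\le e^{-na+o(n)}$ under $\beta'$. Then Thm.~\ref{thm:lower} applies with $v=(1+o(1))\sqrt{2na}$ and gives
\[
\theta/\sigma\ge\sqrt{2p_c/3}+\sqrt{2a}-o(1).
\]
Thus~\eqref{eq:signal} is optimal up to the factor $\rho^{-1/2}$.

\section{Conclusion and discussion}

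Under (R.1), the four conclusions of~\cite[Thm.~4.1]{gao} need only a counting inequality and a binomial tail bound. For row resampling, the oracle property survives and needs no independence between replicates. The exponential rates survive conditionally on typical data. They can hold unconditionally only for signals of the order of $\sigma$, in which case a larger threshold attains them for subsampling.

Two questions are left aside. For the column scale with growing $p$, we give only the finite-sample bounds of Lemma~\ref{lem:vote} and Thm.~\ref{thm:resampling}. We have also not examined the uncertainty quantification theorems of~\cite{gao}.

\begin{thebibliography}{99}
\bibitem{bach} F.~Bach. Bolasso: model consistent Lasso estimation through the bootstrap. In \emph{Proc.\ ICML}, 2008. arXiv:0804.1302.
\bibitem{breiman} L.~Breiman. Bagging predictors. \emph{Machine Learning}, 24:123--140, 1996.
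\bibitem{sindy} S.~L. Brunton, J.~L. Proctor, and J.~N. Kutz. Discovering governing equations from data by sparse identification of nonlinear dynamical systems. \emph{Proc.\ Natl.\ Acad.\ Sci.}, 113:3932--3937, 2016.
\bibitem{by} P.~B\"uhlmann and B.~Yu. Analyzing bagging. \emph{Ann.\ Statist.}, 30:927--961, 2002.
\bibitem{chernoff} H.~Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. \emph{Ann.\ Math.\ Statist.}, 23:493--507, 1952.
\bibitem{esindy} U.~Fasel, J.~N. Kutz, B.~W. Brunton, and S.~L. Brunton. Ensemble-SINDy: robust sparse model discovery in the low-data, high-noise limit, with active learning and control. \emph{Proc.\ R.\ Soc.\ A}, 478, 2022.
\bibitem{gao} L.~M. Gao, U.~Fasel, S.~L. Brunton, and J.~N. Kutz. Convergence of uncertainty estimates in Ensemble and Bayesian sparse model discovery. arXiv:2301.12649, 2023.
\bibitem{gr} M.~Gasparin and A.~Ramdas. Merging uncertainty sets via majority vote. arXiv:2401.09379, 2024.
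\bibitem{giurcanu} M.~Giurcanu. Thresholding least-squares inference in high-dimensional regression models. \emph{Electron.\ J.\ Statist.}, 10, 2016.
\bibitem{mb} N.~Meinshausen and P.~B\"uhlmann. Stability selection. \emph{J.\ R.\ Statist.\ Soc.\ B}, 72:417--473, 2010.
\bibitem{np} J.~Neyman and E.~S. Pearson. On the problem of the most efficient tests of statistical hypotheses. \emph{Phil.\ Trans.\ R.\ Soc.\ A}, 231:289--337, 1933.
\bibitem{ss} R.~D. Shah and R.~J. Samworth. Variable selection with error control: another look at stability selection. \emph{J.\ R.\ Statist.\ Soc.\ B}, 75:55--80, 2013.
\bibitem{sm} Q.~Sun and O.~Melikechi. Reproducibility in feature selection: fundamental limits and how bagging helps. arXiv:2612.31638, 2026.
\bibitem{zz} A.~R. Zhang and Y.~Zhou. On the non-asymptotic and sharp lower tail bounds of random variables. \emph{Stat}, 9, 2020.
\end{thebibliography}

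\appendix

\section{Notation}
\begin{tabular}{ll}
$J$, $K$ & active and non-active indices\\
$t$, $p_c$ & threshold for one vote, and threshold for the fraction of votes\\
$\hat s_j^b$, $s_j^b$ & scale used in the vote, and standard deviation of $\bar\beta_j^b$ given the drawn rows\\
$S_j$, $\pi_j$ & number of votes for $j$, and probability of one vote given $y$\\
$\alpha$, $\eta$ & unconditional probabilities of a false vote and of a missed vote\\
$\Pr^*$, $\E^*$ & probability and expectation given $y$
\end{tabular}

\section{Proof of Lemma~\ref{lem:vote}}
\begin{proof}
Condition on $W$. Call $W$ regular if $M^b$ is invertible and $\max_js_j^b\le s_*$.

(i) Let $j\in K$. With the exact scale, a vote has probability $2\Q(t)$, or zero if $M^b$ is singular. With the column scale and regular $W$, Chebyshev's inequality bounds its probability by $s_*^2\|X_j^b\|^2/(\sigma t)^2$. Each multiplicity has mean at most one, so $\E\|X_j^b\|^2\le n$. Now average over $W$.

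(ii) Let $j\in J$ and let $W$ be regular. By~\eqref{eq:scales}, either scale is at most $s_*$. A missed vote therefore implies
\[
\operatorname{sign}(\beta_j)(\bar\beta_j^b-\beta_j)\le ts_*-|\beta_j|\le-us_*\le-us_j^b,
\]
which has probability at most $\Q(u)$. Irregular $W$ contribute at most $\omega$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
(i) Let $k$ be the least integer exceeding $np_c$. If $j$ is selected, then some $k$ replicates all vote for it. Hence
\begin{equation}\label{eq:count}
\Pr\nolimits^*(j\notin\hat K)\le\binom nk\pi_j^k\le\frac{(n\pi_j)^k}{k!}.
\end{equation}
For $j\in K$, (R.1) gives $\pi_j=2\Q(t)\le1/n$. So~\eqref{eq:count} is at most $1/k!\le2^{1-k}\le e^{(1-k)/3}\le e^{(1-np_c)/3}$. Sum over $K$.

(iii) Let $j\in J$ and $\lambda=1-p_c/\pi\in[0,1)$. Since $\pi_j\ge\pi$ and $1-e^{-\lambda}\ge\lambda-\lambda^2/2$, Markov's inequality gives
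\begin{align*}
\Pr\nolimits^*(j\in\hat K)&\le e^{\lambda np_c}\,\E^*e^{-\lambda S_j}=e^{\lambda np_c}\big(1-\pi_j(1-e^{-\lambda})\big)^n\\
&\le e^{\lambda np_c-n\pi(\lambda-\lambda^2/2)}=e^{-n(\pi-p_c)^2/(2\pi)}.
\end{align*}
Summing over $J$ gives~\eqref{eq:tdp2}, even with $2\pi$ in place of $3\pi$.

(ii) For $j\in J$, (B.2) gives $|m_j|\ge t\sigma/\sqrt{n\rho}\ge t\hat s_j^b$. With probability $1/2$, the difference $\bar\beta_j^b-m_j$ has the sign of $m_j$, and then the replicate votes for $j$. So $\pi_j\ge1/2$. At $\pi=1/2$, the bound~\eqref{eq:tdp2} is~\eqref{eq:tdp1}.

(iv) Add the FDP and TDP error bounds and average over $y$. Since $p<n$, we get $\Pr(\hat K\ne K)\le ne^{1/3-cn}+o(1)$ for a constant $c>0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:resampling}}
\begin{proof}
(i) For $j\in K$ we have $\E S_j\le n\alpha$, so $\Pr(S_j>np_c)\le\alpha/p_c$ by Markov's inequality. For $j\in J$ we have $\E(n-S_j)\le n\eta$, so $\Pr(S_j\le np_c)\le\eta/(1-p_c)$. Sum over $j$.

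(ii) We have $\E\pi_j\le\alpha$ on $K$ and $\E(1-\pi_j)\le\eta$ on $J$. By Markov's inequality, outside a set of the stated probability, $\pi_j\le p_c/4$ for all $j\in K$ and $\pi_j\ge1/2$ for all $j\in J$. For such data and $j\in K$, the right side of~\eqref{eq:count} is at most
\[
(k/4)^k/k!\le(e/4)^k\le e^{-k/3}\le e^{-np_c/3}.
\]
This gives~\eqref{eq:fdp}. The proof of Thm.~\ref{thm:main}(iii) used only that $S_j$ is binomial given $y$. It therefore gives~\eqref{eq:tdp2}, and at $\pi=1/2$ it gives~\eqref{eq:tdp1}.

(iii) Put $\kappa=\lceil3\log n/\log\log n\rceil$ and $s_*=\sigma\sqrt{\kappa/(n\rho)}$. We first check that $n\omega\to0$. By the counting argument in~\eqref{eq:count}, a bootstrap replicate draws some row at least $\kappa$ times with probability at most $n/\kappa!=n^{-2+o(1)}$. A subsample repeats no row. Let $f$ be the probability that one replicate violates the eigenvalue bound. The replicate designs are independent, so (R.2) gives $(1-f)^n\to1$, and hence $nf\to0$. Now~\eqref{eq:scales} gives $n\omega\to0$.

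Since $\kappa=o(\log n)$, we have $2ts_*\le\beta_{\min}$ for large $n$. Lemma~\ref{lem:vote} with $u=t$ yields $q\eta\le n\omega+1/t\to0$. With the exact scale, the lemma also yields $p\alpha\le1/t\to0$. With the column scale and bounded $p$, it yields $p\alpha\le p\omega+p\kappa/(\rho t^2)\to0$. Apply (i) and (ii).

(iv) Lemma~\ref{lem:vote} gives $\alpha\le\delta$ and, with $u=\sqrt{2na}$, gives $\eta\le\frac12e^{-na}$. Substitute these in (i).
\end{proof}

\section{Proof of Proposition~\ref{prop:counter}}
\begin{proof}
The variables $z_i=X_{i1}y_i$ are independent $\N(0,\sigma^2)$. Each $\bar\beta^b$ is the mean of the resampled $z_i$, and each replicate has threshold $\tau=\sigma t/\sqrt n$.

Fix the drawn rows of all replicates. Let $\bar z$ be the mean of the $z_i$, and put $z_i'=2\bar z-z_i$. The map $z\mapsto z'$ is orthogonal, so $z'$ has the law of $z$. It replaces each $\bar\beta^b$ by $2\bar z-\bar\beta^b$. If $|\bar z|>\tau$, the triangle inequality shows that every replicate votes under $z$ or under $z'$. One of these two data sets then collects at least $n/2>np_c$ votes and produces a false discovery. Averaging over the noise and the rows gives
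\[
2\,\FDP\ge\Pr(|\bar z|>\tau)=2\Q(t).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Put $d=\theta\sqrt n/\sigma$ and $Z=X_j^T(y-X\beta)/(\sigma\sqrt n)$. Then $Z\sim\N(0,1)$ under $\beta$ and $Z\sim\N(d,1)$ under $\beta'$. The likelihood ratio of $\beta'$ to $\beta$, including the independent randomness, is $L=e^{dZ-d^2/2}$.

Let $A=\{j\notin\hat K\}$ and $B=\{Z>d-v\}$, and let $\ell>0$ be the value of $L$ at $Z=d-v$. The hypothesis says that $\Pr_{\beta'}(A)\ge\Pr_{\beta'}(B)$. Since $B=\{L>\ell\}$, we have $(\mathbf 1_A-\mathbf 1_B)(\ell-L)\ge0$ pointwise. Taking expectations under $\beta$ gives
\[
\ell\big(\Pr\nolimits_\beta(A)-\Pr\nolimits_\beta(B)\big)\ge\Pr\nolimits_{\beta'}(A)-\Pr\nolimits_{\beta'}(B)\ge0.
\]
Hence $\Pr_\beta(A)\ge\Pr_\beta(B)=\Q(d-v)$.
\end{proof}

\end{document}
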